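# BROWNIAN AMBIGUITY IN POSTERIOR REGRET CERTIFICATES WITH UNCERTAIN RBF LENGTH SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With two designs, repeated measurements make a fixed family of Gaussian-process posteriors agree about regret, almost surely and at rate $n^{-1/2}$. We determine what happens when the designs fill a cube. The loss is a squared norm, the kernel is RBF, and the family contains length scales from $\ell_-$ to $\ell_+$, none longer than the true one. After rescaling, the regret probability of a fixed recommendation converges to a Brownian motion in the log length scale. The largest disagreement over all tolerances vanishes in probability at the exact rate $(\log\log n)^{-1/2}$. It does not vanish almost surely: its upper limit is $2\Phi(\sqrt{\kappa\log(\ell_+/\ell_-)})-1$, where $\kappa$ is the dimension with an explicit boundary correction. For a data-driven root-finding recommendation, we obtain the limit law and the almost-sure upper limit of the cost of certifying the whole family. Likelihood retention restores almost-sure agreement. The results concern space-filling designs and are asymptotic.

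## 1 INTRODUCTION

A posterior regret certificate states that a recommendation is within a tolerance of optimal with high posterior probability. If the kernel is uncertain, one can require this under every member of a hyperparameter family. The requirement is inexpensive when the members agree.

Anonymous (2026) shows that informative observations produce such agreement in a two-design RBF model with squared loss. Disagreement is $O(n^{-1/2})$ uniformly in the tolerance, and the family need not shrink. That model has two latent coordinates, and the data eventually determine both. On a continuous domain, the prior always decides how many coordinates are fitted. We ask whether a fixed family still comes to agree.

It does in probability, but not along almost any sequence of observations. The reason is a balance between two iterated logarithms. An RBF posterior behaves like a polynomial fit of degree about $\log n/\log\log n$. Dividing the length scale by $e^s$ admits more coefficients and raises the posterior variance by a fraction $2\kappa s/\log\log n$. The added coefficients are essentially independent noise, so the standardized posterior mean moves like a small Brownian motion in $s$. As observations accumulate, the law of the iterated logarithm produces excursions $\sqrt{2\log\log n}$ times the typical size. The two factors cancel and leave a finite, nonzero disagreement.

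We first prove a weak and an almost-sure functional limit theorem for the posterior across length scales. We then derive the exact regret ambiguity for a fixed recommendation, and the exact cost of robustness for a recommendation that approaches a root. Finally, we show that discarding hyperparameters of low likelihood removes the recurring disagreement.

## 2 RELATED WORK

**Regret certification.** Astudillo & Frazier (2019) study composite objectives, and Wilson (2024) uses posterior regret probabilities for stopping. Our loss, hyperparameter box and retention rule come from Anonymous (2026). Its Theorem 4 and Corollary 16 are the closest results on agreement within a fixed family.

**Fixed-domain RBF asymptotics.** Qaqish et al. (2026) prove sharp rates and asymptotic normality for maximum likelihood estimates of RBF parameters. Their kernel-parameter rates are powers of $\log n/\log\log n$, which is also our degree scale. Karvonen & Oates (2026) prove factorial variance bounds for noiseless data. Neither result describes how noisy posteriors at different fixed length scales differ. That requires the second-order term of the variance and the joint fluctuations of the means.

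**Polynomial approximation.** Barthelmé et al. (2022) obtain polynomial regression as the length scale tends to infinity. Our length scales stay fixed while the degree grows. Lin & Reimherr (2025) use approximants of the form Gaussian times polynomial, with norms computed from the basis of Steinwart et al. (2006). We use the same device. Yang et al. (2017) analyze pointwise posteriors through a population kernel, as we do in Appendix C.

**Merging and almost-sure failures.** Blackwell & Dubins (1962) prove merging under absolute continuity. This is unavailable here, because RBF parameters can be estimated consistently. Cox (1993) and Freedman (1999) show that nonparametric credible regions can have poor coverage infinitely often. We compare posteriors with one another and identify all limit points of their disagreement. The last step of that identification follows the classical argument for Strassen's (1964) law.

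| Work | Setting | Quantity | Conclusion |
|---|---|---|---|
| Anonymous | Two designs | Regret disagreement | $O(n^{-1/2})$ almost surely |
| Qaqish et al. | Bounded domain | Parameter error | Sharp rates and normal limit |
| This paper | Cube | Regret disagreement | Brownian limit and exact nonzero upper limit |

## 3 THE POSTERIOR ACROSS A LENGTH-SCALE FAMILY

Let $\mathcal X=[-1,1]^d$, with uniform probability measure $\nu$. Under $\theta=(\log a,\log\ell)$, the $m$ channels of $h:\mathcal X\to\mathbb R^m$ are independent centered GPs with covariance $a^2\exp[-\|x-x'\|^2/(2\ell^2)]$. Fix a compact log-parameter rectangle $K$ with length-scale range $[\ell_-,\ell_+]$, and put
$$w=\log(\ell_+/\ell_-)>0,\qquad s(\theta)=\log(\ell_+/\ell)\in[0,w].$$
Choose a reference $c\in K$ with $s(c)=0$. The response $h$ is drawn under a parameter $\theta_*$ with $\ell_*\ge\ell_+$. The main example is $\theta_*=c$, where the family protects against shorter length scales and other amplitudes.

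We observe $Y_i=h(x_i)+\sigma\xi_i$, with known $\sigma>0$ and independent standard Gaussian noise. The design sequence is deterministic, and its empirical measures satisfy
$$|\nu_n(f)-\nu(f)|\le Cn^{-\gamma}\|f\|_{C^1}\tag{1}$$
for some $\gamma\in(0,1)$. Almost every independent uniform sequence qualifies. Write $\mu_{n,\theta}$ for the posterior mean, and set
$$j=\lfloor\log n\rfloor,\qquad N=j/\log j,\qquad L=\log\log n.$$
Let $\kappa(x)$ equal $d$ plus the number of coordinates of $x$ that are $\pm1$.

All theorems hold conditionally on almost every $h$. We consider two kinds of linear map $\mathcal L$ into $\mathbb R^q$, which may depend on $h$:

- $\mathcal Lg=\sum_i\langle\mathbf e_i,g(z_i)\rangle$, for finitely many distinct $z_i$ and nonzero vectors $\mathbf e_i$. Here $q=1$ and $\kappa=\max_i\kappa(z_i)$.
- $\mathcal Lg=g(z)$. Here $q=m$ and $\kappa=\kappa(z)$.

For a posterior draw $g$, with $\mathcal L$ held fixed, $\mathcal Lg$ has law $\mathcal N(\mathcal L\mu_{n,\theta},v_{n,\theta}I_q)$. Define
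$$\Delta_n(\theta)=\frac{\mathcal L(\mu_{n,\theta}-\mu_{n,c})}{\sqrt{v_{n,c}}},\qquad \varrho_n(\theta)=\frac{v_{n,\theta}}{v_{n,c}}.$$
Limits of functions refer to the uniform norm, and $B$ is standard Brownian motion in $\mathbb R^q$.

**Theorem 1 (Brownian dependence on the length scale).**

*(i) We have $v_{n,c}\asymp N^\kappa/n$, and $L(\varrho_n-1)\to2\kappa s$ uniformly on $K$.*

*(ii) We have $\sqrt L\,\Delta_n\Rightarrow\sqrt{2\kappa}\,B\circ s$.*

*(iii) Almost surely, $(\Delta_n)$ is relatively compact and its set of limit points is $\{y\circ s:y\in\mathbb K\}$, where*
$$\mathbb K=\Big\{y:[0,w]\to\mathbb R^q\text{ absolutely continuous}:\ y(0)=0,\ \int_0^w\|y'\|^2\le4\kappa\Big\}.$$

Part (iii) has no normalizing factor. Appendices A–C derive a uniform posterior expansion, and Appendix D proves the theorem. The expansion also gives a contraction bound. Almost surely, for large $n$ and all $\theta\in K$,
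$$\|\mu_{n,\theta}-h\|_{C^1}\le\delta_n,\qquad \Pr\nolimits_{n,\theta}(\|g-h\|_{C^1}>\delta_n)\le1/N,\qquad \delta_n=n^{-1/2}N^C,\tag{2}$$
where $\Pr_{n,\theta}$ is the posterior law of $g$.

## 4 AMBIGUITY AT A FIXED RECOMMENDATION

Let $f_g(x)=\|g(x)\|^2/m$. For a recommendation $x_\star$ and a risk budget $\alpha\in(0,1)$, put
$$R(g)=f_g(x_\star)-\min_{\mathcal X}f_g,\qquad p_{n,\theta}(\varepsilon)=\Pr\nolimits_{n,\theta}(R(g)>\varepsilon),$$
$$\varepsilon_{n,\theta}=\inf\{\varepsilon:p_{n,\theta}(\varepsilon)\le\alpha\},\qquad \mathcal D_n=\sup_{\varepsilon\ge0}\ \operatorname{osc}_{\theta\in K}p_{n,\theta}(\varepsilon).$$
Here osc is supremum minus infimum. Thus $\varepsilon_{n,\theta}$ is the tightest tolerance that model $\theta$ certifies, and $\mathcal D_n$ is the largest disagreement in the family. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\overline\Phi=1-\Phi$ and $z_\alpha=\overline\Phi^{-1}(\alpha)$.

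Fix an interior $x_\star$. If $h$ has a zero in $\mathcal X$, set $\kappa=d$. Otherwise $f_h$ almost surely has a unique minimizer $x_0$ (Lemma 10), and we set $\kappa=\kappa(x_0)$.

**Theorem 2 (Agreement in probability, but not almost surely).** *With $B$ one-dimensional,*
$$\sqrt{\log\log n}\ \mathcal D_n\Rightarrow\sqrt{\kappa/\pi}\ \operatorname{osc}_{[0,w]}B.$$
*Almost surely, the limit points of $\mathcal D_n$ form the interval*
$$\big[\,0,\ 2\Phi(\sqrt{\kappa w})-1\,\big].$$
*At the reference tolerance, as functions on $K$,*
$$\sqrt L\,\{p_{n,\theta}(\varepsilon_{n,c})-\alpha\}\Rightarrow\sqrt{2\kappa}\,\varphi(z_\alpha)B(s(\theta)),$$
*and almost surely $\limsup_n\sup_Kp_{n,\theta}(\varepsilon_{n,c})=\overline\Phi(z_\alpha-2\sqrt{\kappa w})$.*

*Proof.* Lemma 10 supplies a scalar map $\mathcal L$ with the stated $\kappa$, and some $\eta>0$, such that
$$R(g)=R(h)+\mathcal L(g-h)+O(\|g-h\|_{C^1}^{1+\eta}).$$
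By (2) and Theorem 1(i), the remainder is $O(\sqrt{v_{n,c}}/N)$ outside posterior probability $1/N$. Put $z=\{\varepsilon-R(h)-\mathcal L(\mu_{n,c}-h)\}/\sqrt{v_{n,c}}$. Since $\varrho_n=1+O(1/L)$, almost surely
$$p_{n,\theta}(\varepsilon)=\overline\Phi(z-\Delta_n(\theta))+O(1/L),\tag{3}$$
uniformly in $\theta$ and in real $\varepsilon$. Negative tolerances contribute no disagreement. Maximizing over $z$ therefore gives
$$\mathcal D_n=2\Phi(\tfrac12\operatorname{osc}_K\Delta_n)-1+O(1/L).$$
At $\varepsilon=\varepsilon_{n,c}$, equation (3) gives $z=z_\alpha+O(1/L)$. Both weak limits now follow from Theorem 1(ii).

By Cauchy–Schwarz, $\operatorname{osc}y\le2\sqrt{\kappa w}$ for $y\in\mathbb K$. Nondecreasing linear functions attain every value up to this bound. Theorem 1(iii) gives both almost-sure statements. □

For $\kappa=1$ and $\ell_+/\ell_-=2$, the upper limit of $\mathcal D_n$ is about $0.595$. A tolerance certified at risk $0.05$ by the true model has family-wide risk tending to $0.05$ in probability. That risk nevertheless exceeds $0.5$ infinitely often. The limits do not depend on the noise level or the amplitude range.

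**Where the worst case lies.** The finite comparison in Anonymous (2026) reduces robust risk to one corner of the parameter box. Here the probability that a corner maximizes $p_{n,\theta}(\varepsilon_{n,c})$ tends to zero, because Brownian motion has a unique maximizer, which is interior. If $\hat\theta_n$ maximizes this risk to within $o(L^{-1/2})$, continuous mapping shows that $s(\hat\theta_n)/w$ converges to the arcsine law.

## 5 THE COST OF A FAMILY-WIDE CERTIFICATE

When the recommendation approaches a zero of $h$, the linear term in the regret disappears and the quadratic term determines the answer.

Take $m=d$. Suppose $h$ has exactly one zero $x_0$ in $\mathcal X$, that $x_0$ is interior, and that $Dh(x_0)$ is invertible. These conditions define a nonempty open subset of $C^1$. It has positive probability because the prior has full support in $C^1$.

Recommend a minimizer $\hat x_n$ of $\|\mu_{n,c}\|$, and define $\varepsilon_{n,\theta}$ with $x_\star=\hat x_n$. The tightest tolerance valid for the whole family is $\varepsilon_{n,K}=\sup_K\varepsilon_{n,\theta}$. Let $\chi_\alpha(\lambda)$ be the upper $\alpha$-quantile of the chi-squared law with $d$ degrees of freedom and noncentrality $\lambda$.

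**Theorem 3 (Exact tolerance inflation).** *With $B$ of dimension $d$,*
$$\log\log n\,\Big(\frac{\varepsilon_{n,K}}{\varepsilon_{n,c}}-1\Big)\Rightarrow2\max_{0\le s\le w}\{\|B(s)\|^2+d\,s\}.$$
*Almost surely, the limit points of $\varepsilon_{n,K}/\varepsilon_{n,c}$ form the interval $[1,\ \chi_\alpha(4dw)/\chi_\alpha(0)]$.*

*Proof.* Every function sufficiently close to $h$ in $C^1$ has a zero in $\mathcal X$. Also, $\|x-x_0\|\le C\|h(x)\|$ on $\mathcal X$. Hence (2) gives $\mu_{n,c}(\hat x_n)=0$ and $\|\hat x_n-x_0\|=O(\delta_n)$. Outside posterior probability $1/N$,
$$R(g)=\|g(\hat x_n)\|^2/d,\qquad g(\hat x_n)=(g-\mu_{n,c})(x_0)+O(\delta_n^2).$$

Apply Theorem 1 to $\mathcal Lg=g(x_0)$, for which $\kappa=d$. The posterior distribution function of $d\,R/v_{n,c}$ is uniformly within $O(1/N)$ of that of $\|\Delta_n+\sqrt{\varrho_n}Z\|^2$, where $Z$ is standard Gaussian. Almost surely $\Delta_n$ is bounded, so the latter density is bounded below near its upper $\alpha$-quantile. Uniformly on $K$,
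$$\frac{\varepsilon_{n,\theta}}{\varepsilon_{n,c}}=\frac{\varrho_n\,\chi_\alpha(\|\Delta_n\|^2/\varrho_n)}{\chi_\alpha(0)}+O(1/N).\tag{4}$$
The function $\chi_\alpha$ is smooth and increasing, and $\max\|y\|^2$ ranges over $[0,4dw]$ on $\mathbb K$. This proves the almost-sure statement.

Let $\mathsf f_d$ be the central chi-squared density. The Poisson mixture formula shows that the noncentral tail at $t$ has $\lambda$-derivative $\mathsf f_{d+2}(t)=t\,\mathsf f_d(t)/d$ at $\lambda=0$. Thus $\chi_\alpha'(0)=\chi_\alpha(0)/d$, and (4) equals
$$\varrho_n+\|\Delta_n\|^2/d+O(\|\Delta_n\|^4+1/N).$$
Theorem 1(i)–(ii) gives the weak limit. □

The weak limit does not depend on $\alpha$. For $d=1$, $\alpha=0.05$ and $\ell_+/\ell_-=2$, the inflation tends to one in probability and has upper limit about $2.85$. This is the cost of exact robust probability, so no sharper certificate over the same family can avoid it.

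## 6 WHAT LIKELIHOOD RETENTION ADDS

Fix $\delta_{\rm ret}\in(0,1)$ and a probability measure $\pi$ with full support on $K$. With $\mathrm{Lik}_\theta$ the marginal likelihood, the retained family of Anonymous (2026) is
$$\mathcal R_n=\Big\{\theta\in K:\mathrm{Lik}_\theta\ge\delta_{\rm ret}\int\mathrm{Lik}_\vartheta\,\pi(d\vartheta)\Big\}.$$

**Proposition 4 (Retention restores almost-sure agreement).** *Almost surely, $\sup_{\mathcal R_n}s\to0$. If $\mathcal R_n$ replaces $K$, the disagreement in Theorem 2 tends to zero and the inflation in Theorem 3 tends to one, almost surely.*

Appendix F gives the proof. Learnability of the length scale is already known, with sharp rates (Qaqish et al., 2026). The proposition identifies its role in certification. With two designs, almost-sure agreement needs no contraction of the family. On a cube, it fails for the fixed family and holds for the retained one.

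## 7 DISCUSSION AND LIMITATIONS

On a continuous domain, dense observations do not remove the effect of a fixed length-scale choice on a tight regret certificate. At any given large budget the effect is probably small, yet it returns to an explicit positive size infinitely often.

**Tolerances and sample sizes.** The recurring disagreement concerns tolerances at the resolution of the posterior. For a fixed recommendation and a fixed $\varepsilon\ne R(h)$, (2) shows that all regret probabilities converge to the same indicator. Certificates computed under the true model remain valid. Convergence on the scale $\log\log n$ is very slow, so the numerical constants above are not finite-sample predictions.

**Model assumptions.** We assume known noise and a nonadaptive, asymptotically uniform design. The condition $\ell_+\le\ell_*$ controls the bias. We make no claim for families containing longer length scales, or for policies that concentrate their observations near an optimum.

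## A THE RBF PRIOR AS A LEGENDRE CUTOFF

Appendices A–C treat one channel. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. Estimates hold for large $j$, uniformly over $\ell\in[\ell_-,\ell_+]$. For a multi-index $k$, write $|k|$ for its $\ell^1$ norm and $k!=\prod k_i!$.

Let $\mathcal H_\ell$ be the RKHS on $\mathcal X$ of $\ell^{-d}e^{-\|x-x'\|^2/(2\ell^2)}$. With $G_\ell(x)=e^{-\|x\|^2/(2\ell^2)}$, expanding $e^{\langle x,x'\rangle/\ell^2}$ gives its norm (Steinwart et al., 2006):
$$\Big\|G_\ell\sum_kg_kx^k\Big\|_\ell^2=\ell^d\sum_kg_k^2\,k!\,\ell^{2|k|}.\tag{5}$$
The spectral density $(2\pi)^{-d/2}e^{-\ell^2\|\omega\|^2/2}$ decreases in $\ell$, so these kernels decrease in the positive-semidefinite order. By Aronszajn's (1950) inclusion theorem,
$$\|f\|_{\ell'}\le\|f\|_\ell\qquad(\ell'\le\ell).\tag{6}$$

For $|u-j|\le C_0$, with $C_0$ any fixed constant, define
$$J(f,g)=e^{-u}\langle f,g\rangle_\ell,\qquad Q(f,g)=\nu(fg)+J(f,g).$$
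Write $J(f)=J(f,f)$, and likewise for $Q$. Let $S_x$ represent evaluation at $x$ for $Q$.

Let $\psi_k$, $k\in\mathbb N_0^d$, be the tensor Legendre polynomials, orthonormal in $L^2(\nu)$. They satisfy $\|\psi_k\|_{C^1}\le C(1+|k|)^{2+d/2}$. Set
$$\lambda_k=\log\{k!(4\ell^2)^{|k|}\},\qquad I_u(\ell)=\{k:\lambda_k\le u\},\qquad I^\pm=I_{j\pm N^{2/3}}(\ell).$$
We have $\lambda_k=|k|\log|k|+O(|k|)$ and $|\lambda_k-\lambda_{k'}|\le C|k-k'|\log(2+|k|+|k'|)$. The first estimate gives
$$\{|k|\le N/2\}\subset I^-\subset I^+\subset\{|k|\le2N\},\qquad \lambda_k-j\ge\tfrac12|k|^{2/3}\quad(k\notin I^+).\tag{7}$$

**Lemma 5 (Coefficients on either side of the cutoff).**

*(a) For $k\in I^-$, there is $f_k\in\mathcal H_\ell$ such that $\|f_k-\psi_k\|_\infty+J(f_k)^{1/2}$ is negligible, uniformly in $k$.*

*(b) For $k\notin I^+$ and $f\in\mathcal H_\ell$, we have $|\nu(f\psi_k)|\le Ce^{-\sqrt{|k|}}Q(f)^{1/2}$. Consequently,*
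$$\|f\|_{C^1}\le N^CQ(f)^{1/2},\qquad Q(S_x)\le N^C.\tag{8}$$

*Proof.* We first show
$$\|G_\ell\psi_k\|_\ell\le Ce^{\lambda_k/2},\qquad|\nu(\psi_kf/G_\ell)|\le Ce^{-\lambda_k/2}\|f\|_\ell.\tag{9}$$
The relevant sums factor over coordinates, so take $d=1$. Let $a_r$ be the coefficient of $x^{k-2r}$ in $\psi_k$, and let $m_r=\nu(x^{k+2r}\psi_k)$. Rodrigues' formula gives $a_0=1/m_0=\sqrt{2k+1}\,2^{-k}\binom{2k}k\asymp2^k$, and
$$\Big|\frac{a_{r+1}}{a_r}\Big|=\frac{(k-2r)(k-2r-1)}{2(r+1)(2k-2r-1)},\qquad \frac{m_{r+1}}{m_r}=\frac{(k+2r+2)(k+2r+1)}{2(r+1)(2k+2r+3)}.$$
In each of the sums
$$\sum_ra_r^2(k-2r)!\,\ell^{2(k-2r)},\qquad\sum_r\frac{m_r^2}{(k+2r)!\,\ell^{2(k+2r)}},$$
consecutive terms therefore have ratio at most $1/\{4\ell^4(r+1)^2\}$. Each sum is at most a constant times its first term. Now (5) and Cauchy–Schwarz give (9).

The degree-$r$ Taylor polynomial $P$ of $G_\ell$, or of $1/G_\ell$, has uniform error $O(e^{-r})$. By the three-term recurrence, $P\psi_k$ is a combination of the $\psi_{k'}$ with $|k'-k|\le r$. Its coefficients are at most $\|P\|_\infty\le C$ in absolute value.

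For (a), approximate $1/G_\ell$ with $r=\lceil\sqrt N\rceil$ and take $f_k=G_\ell P\psi_k$. The uniform error is negligible, and (9) gives $J(f_k)\le\exp(-N^{2/3}+C\sqrt N\log N)$.

For (b), approximate $G_\ell$ with $r=\lceil\sqrt{|k|}\rceil$. Then
$$\nu(f\psi_k)=\nu(P\psi_kf/G_\ell)+O(e^{-r}\|f\|_2).$$
By (7) and (9), the first term is at most $\exp(-|k|^{2/3}/4+C\sqrt{|k|}\log|k|)J(f)^{1/2}$ in absolute value. Summing the Legendre series gives (8). □

Define the projection kernel and the mass of the transition layer:
$$\Pi_x=\sum_{k\in I_j(\ell)}\psi_k(x)\psi_k,\qquad\mathcal E(x)=\sum_{k\in I^+\setminus I^-}\psi_k(x)^2.$$

**Lemma 6 (Projection approximation).** *Uniformly on $\mathcal X$, up to a negligible term,*
$$\|S_x-\Pi_x\|_2^2+J(S_x)\le4\mathcal E(x).$$

*Proof.* Put $b_k=\nu(S_x\psi_k)$. For $k\in I^-$, the identity $f_k(x)=Q(S_x,f_k)$ shows that $b_k-\psi_k(x)$ is negligible. By Lemma 5(b), indices outside $I^+$ contribute negligibly to the sums in
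$$\sum_kb_k^2+J(S_x)=S_x(x)=\sum_kb_k\psi_k(x).$$
Cancel the terms in $I^-$. Up to negligible errors,
$$T:=\sum_{I^+\setminus I^-}b_k^2+J(S_x)=\sum_{I^+\setminus I^-}b_k\psi_k(x)\le\tfrac12T+\tfrac12\mathcal E(x).$$
Up to such errors, $T\le\mathcal E(x)$, and the quantity in the lemma is at most $2T+2\mathcal E(x)$. □

## B SECOND-ORDER VARIANCE ASYMPTOTICS

Let $F$ be a compact subset of a relatively open face of $\mathcal X$, counting the interior as a face. Countably many such sets cover $\mathcal X$, and $\kappa=\kappa(x)$ is constant on each.

**Lemma 7 (Weighted coefficient counts).** *Put $V(u,\ell)=\sum_{k\in I_u(\ell)}\psi_k(x)^2$. Uniformly for $x\in F$ and $s\in[0,w]$,*
$$\mathcal E(x)=O(N^{\kappa-1/3}),\qquad V(j,\ell)\asymp N^\kappa,\qquad\frac{V(j,\ell_+e^{-s})}{V(j,\ell_+)}=1+\frac{2\kappa s+o(1)}{\log j}.$$
*These estimates also hold, with $\kappa=d$, when each $\psi_k(x)^2$ is replaced by $1$. For fixed $x\ne x'$,*
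$$\Pi_x(x')=O(N^{(\kappa(x)+\kappa(x'))/2-1}).$$

*Proof.* Consider $|u-j|\le2N^{2/3}$. In one dimension, $\psi_k(\pm1)^2=2k+1$. Laplace's formula (Szegő, 1975, Theorem 8.21.2) gives, locally uniformly for $\vartheta\in(0,\pi)$,
$$\psi_k(\cos\vartheta)^2=\frac{2\{1+\sin((2k+1)\vartheta)\}}{\pi\sin\vartheta}+O\Big(\frac1{k+1}\Big).$$
Because $\lambda_k$ is convex in each coordinate, every axis-parallel section of $I_u(\ell)$ is an integer interval. On such an interval, the oscillating term and the remainder sum to $O(\log N)$. Let $\mathcal B$ be the set of boundary coordinates of $x$. Treating the other coordinates one at a time gives
$$V(u,\ell)=C_x\sum_{k\in I_u(\ell)}\prod_{i\in\mathcal B}(2k_i+1)+O(N^{\kappa-1}\log N),\tag{10}$$
where $C_x\asymp1$ depends only on $x$.

Put $\Psi(z)=\sum_iz_i\log(4\ell^2z_i/e)$ on $\mathbb R_+^d$, and
$$M(u,\ell)=\int_{\Psi\le u}\prod_{i\in\mathcal B}2z_i\,dz.$$
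On $k+[0,1)^d$, the weight integrates to $\prod_{\mathcal B}(2k_i+1)$, and Stirling's formula gives $|\Psi-\lambda_k|\le C\log(2+|k|)$. The sum in (10) therefore lies between $M(u-C\log N,\ell)$ and $M(u+C\log N,\ell)$.

Write $z=\rho\omega$, with $\omega$ in the probability simplex. Then $\Psi=\rho\{\log\rho+2\log\ell+H(\omega)\}$ for a bounded function $H$. Let $\rho(u,\ell,\omega)$ be the unique positive solution of $\Psi=u$. Radial integration expresses $M$ as the integral of $\rho^\kappa$ against a fixed finite, nonzero measure in $\omega$. Uniformly in $\omega$,
$$\rho\sim N,\qquad\partial_u\rho\sim1/\log j,\qquad\partial_{\log\ell}\rho=-2\rho\,\partial_u\rho.$$
Hence
$$M\asymp N^\kappa,\qquad \partial_uM=O(N^{\kappa-1}),\qquad \partial_{\log\ell}\log M=-\frac{2\kappa+o(1)}{\log j}.$$
These give the three estimates. Taking $\mathcal B$ empty gives the unweighted versions.

For $x\ne x'$, sum first along a coordinate in which the points differ. The Christoffel–Darboux formula reduces each section to its endpoint terms, which are $O(N^{(\kappa(x)+\kappa(x'))/2-d})$. There are $O(N^{d-1})$ sections. □

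## C THE POSTERIOR UNDER POINT OBSERVATIONS

### C.1 Noise coupling

Put $X_k(n)=\sum_{i\le n}\xi_i\psi_k(x_i)$.

**Lemma 8 (Independent Brownian coefficients).** *On an extended probability space, there are independent standard Brownian motions $W_k$, independent of $h$, such that $n^{-1/2}\max_{|k|\le2N}|X_k(n)-W_k(n)|$ is almost surely negligible.*

*Proof.* Take an integer $A\ge2/\gamma$, and put $n_r=r^A$ and $l_r=n_{r+1}-n_r\asymp n_r^{1-1/A}$. The vectors
$$U_r=(X_k(n_{r+1})-X_k(n_r))_{|k|\le\log n_r}$$
are independent Gaussians with covariances $l_r\Sigma_r$. By (1), $\|\Sigma_r-I\|_{\rm op}\le n_r^{-\gamma/3}$ for large $r$. For these $r$, use $\Sigma_r^{-1/2}U_r$ as the corresponding increments of the $W_k$. Generate all other increments, and all bridges, independently.

For large $n$ and $|k|\le2N$, coordinate $k$ is coupled in every block with $n_r\ge\sqrt n$. The difference $X_k(n)-W_k(n)$ is centered Gaussian. Complete blocks of this kind contribute at most $n^{1-\gamma/3}$ to its variance. Earlier blocks and the last incomplete block contribute at most $N^C(\sqrt n+n^{1-1/A})$. Gaussian tails and Borel–Cantelli give a uniform error $O(n^{1/2-\eta})$ for some $\eta>0$. □

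### C.2 Uniform expansion

**Proposition 9 (Posterior expansion).** *Almost surely, (2) holds and, for every $F$ as in Appendix B,*
$$\mu_{n,\theta}(x)=h(x)+\frac\sigma n\sum_{k\in I_j(\ell)}\psi_k(x)W_k(n)+O(n^{-1/2}N^{\kappa(x)/2-1/7})\tag{11}$$
*uniformly over $x\in F$ and $\theta\in K$. For fixed $x,x'$, the posterior covariance is, uniformly on $K$,*
$$\frac{\sigma^2}n\big\{\Pi_x(x')+O(N^{(\kappa(x)+\kappa(x'))/2-1/6})\big\}.\tag{12}$$

Uniformity in $x$ allows evaluation at points that depend on $h$.

*Proof.* **Covariance.** Set $e^u=na^2\ell^d/\sigma^2$, so that $u=j+O(1)$. Let $\hat Q(f,g)=\nu_n(fg)+J(f,g)$, with representers $\hat S_x$. Gaussian conditioning gives posterior covariance $\sigma^2\hat S_x(x')/n$. The mean $\mu$ satisfies $\hat Q(\mu,f)=n^{-1}\sum_iY_if(x_i)$.

By (1) and (8),
$$|(\hat Q-Q)(f,g)|\le n^{-\gamma}N^CQ(f)^{1/2}Q(g)^{1/2}.$$
Thus $Q/2\le\hat Q\le2Q$. The identity $Q(\hat S_x-S_x,f)=(Q-\hat Q)(\hat S_x,f)$ shows that $Q(\hat S_x-S_x)$ is negligible. Since $S_x(x')=\nu(S_xS_{x'})+J(S_x,S_{x'})$, Lemmas 6–7 give (12).

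**Contraction.** By (5), $h=a_*G_{\ell_*}\sum_k\zeta_kx^k/(\ell_*^{|k|}\sqrt{k!})$, with independent standard normal $\zeta_k$. Let $h_j$ keep the terms with $|k|\le j$. The strong law, (6) and factorial decay give, almost surely,
$$\|h_j\|_\ell^2\le\|h_j\|_{\ell_*}^2=O(j^d),\qquad\|h-h_j\|_{C^1}=O(n^{-3}).\tag{13}$$
The equation for the mean becomes
$$\hat Q(\mu-h_j,f)=\frac\sigma n\sum_i\xi_if(x_i)+\nu_n((h-h_j)f)-J(h_j,f).\tag{14}$$

By Borel–Cantelli, eventually $|X_k(n)|\le\sqrt n(j+|k|)\|\psi_k\|_\infty$ for all $k$. Expand $f$ in Legendre polynomials and use Lemma 5(b) and (13). The right side of (14) is then at most $n^{-1/2}N^CQ(f)^{1/2}$ in absolute value. With (8), this gives the first bound in (2).

The $k$th Legendre coefficient of a centered posterior draw has standard deviation $\sigma n^{-1/2}\sup_{\hat Q(f)\le1}|\nu(f\psi_k)|$. Lemma 5(b) therefore bounds the expected $C^1$ norm of this draw by $n^{-1/2}N^C$. Markov's inequality completes (2).

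**The mean at one parameter.** Put $f=\hat S_x$ in (14), replace it by $S_x$ on the right, and apply Lemmas 5(b) and 8. Up to $n^{-1/2}$ times a uniformly negligible term, the remainder in (11) is $\sigma T_1/n-T_2$, where
$$T_1=\sum_{|k|\le2N}\nu((S_x-\Pi_x)\psi_k)W_k(n),\qquad T_2=J(h_j,S_x).$$
Fix $j$ and a triple $(u,\ell,x)$, now regarding $u$ as a free parameter. By Lemmas 6–7, $T_1$ is a Brownian motion in $n$ with variance rate $O(N^{\kappa-1/3})$. The variable $T_2$ is centered Gaussian, and (6) gives
$$\operatorname{Var}T_2\le C\sup_{\|f\|_{\ell_*}\le1}J(f,S_x)^2\le Ce^{-j}J(S_x)\le Ce^{-j}N^{\kappa-1/3}.$$
Consequently,
$$\Pr\Big(e^{-j/2}\max_{n\le e^{j+1}}|T_1|+e^{j/2}|T_2|>N^{\kappa/2-1/7}\Big)\le Ce^{-N^{1/21}/C}.\tag{15}$$
This remains summable in $j$ after a union bound over $N^{O(1)}$ triples.

**Uniformity.** Almost surely, $\|h_j\|_{\ell_*}$ and $n^{-1/2}\max_{|k|\le2N}|W_k(n)|$ are eventually at most $N^C$. It therefore suffices, for each $A$, to find a deterministic net of $N^{O(1)}$ triples that approximates the following to accuracy $O(N^{-A})$:

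- $S_x$ and $\Pi_x$, in $L^2(\nu)$;
- the functional $e^{j/2}J(\cdot,S_x)$, in the dual norm of $\mathcal H_{\ell_*}$.

By (8) and the bound on $\|\psi_k\|_{C^1}$, all three are $N^C$-Lipschitz in $x$. A grid handles that variable.

Suppose $u'\ge u$ and $\ell'\le\ell$, and mark the corresponding objects with primes. Then $J'\le J$ on $\mathcal H_\ell$, and the reproducing property gives
$$Q'(S'_x-S_x)+(J-J')(S_x)=S'_x(x)-S_x(x)=:\delta.$$
Both terms on the left are nonnegative. By Cauchy–Schwarz,
$$\|S'_x-S_x\|_2\le\sqrt\delta,\qquad|J(f,S_x)-J'(f,S'_x)|\le2\sqrt{\delta J(f)}.\tag{16}$$
If only $u$ changes, then $\delta\le(e^{u'-u}-1)S_x(x)$. A grid therefore handles $u$ as well.

For each grid pair $(u,x)$, group the length scales by $I_j(\ell)$ and by $\lfloor N^{2A}S_x(x)\rfloor$. The sets $I_j(\ell)$ are nested and $S_x(x)\le N^C$, so there are $N^{O(1)}$ groups. By (16), one representative per group suffices. Applying (15) and Borel–Cantelli on this net proves (11). □

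## D PROOF OF THEOREM 1

Apply Appendix C independently to each channel, so that $W_k$ takes values in $\mathbb R^m$. Condition on $h$ and define
$$Z_j(s,t)=\sum_{k\in I_j(\ell_+e^{-s})}\mathcal L(\psi_kW_k(t)).$$
The index sets increase with $s$. The covariance of $Z_j$ is therefore $V_j(s\wedge s')(t\wedge t')I_q$. Here $V_j(s)$ is $\sum_{i,i'}\langle\mathbf e_i,\mathbf e_{i'}\rangle\Pi_{z_i}(z_{i'})$ or $\Pi_z(z)$, according to the type of $\mathcal L$.

By Lemma 7, cross terms and points with $\kappa(z_i)<\kappa$ contribute $O(N^{\kappa-1})$. Hence $V_j(0)\asymp N^\kappa$, and uniformly in $s$,
$$\tau_j(s):=\frac{\log j}{2\kappa}\Big(\frac{V_j(s)}{V_j(0)}-1\Big)\longrightarrow s.$$
Equation (12) gives $v_{n,\theta}=\sigma^2n^{-1}V_j(s(\theta))(1+O(N^{-1/6}))$. Since $\log j\sim L$, part (i) follows.

Put $\Gamma_n(s)=\{Z_j(s,n)-Z_j(0,n)\}/\sqrt{nV_j(0)}$. By (11), almost surely
$$\Delta_n=(1+O(N^{-1/6}))\,\Gamma_n\circ s+O(N^{-1/7}).\tag{17}$$
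For each $j$, jointly over $s$ and $n\in[e^j,e^{j+1})$,
$$\Gamma_n(s)\overset{\rm law}=\sqrt{\frac{2\kappa}{\log j}}\ \frac{\mathbb B(\tau_j(s),t)}{\sqrt t},\qquad t=ne^{-j},\tag{18}$$
where $\mathbb B$ is a $q$-dimensional Brownian sheet on $[0,w+1]\times[0,e]$. Uniform continuity of Brownian paths gives (ii). By (17), it remains to prove (iii) for $\Gamma_n$.

**Every limit point lies in $\mathbb K$.** Let $U$ be the Cameron–Martin unit ball of the sheet, and let $M$ be a median of $\|\mathbb B\|_\infty$. Gaussian isoperimetry (Borell, 1975) gives
$$\Pr(\operatorname{dist}_\infty(\mathbb B,rU)>M)\le\overline\Phi(r).$$
For $r^2=2(1+\eta)\log j$ with $\eta>0$, these probabilities are summable.

If $f\in U$, Cauchy–Schwarz shows that $y=f(\cdot,t)/\sqrt t$ satisfies $y(0)=0$ and $\int\|y'\|^2\le1$. Such functions are uniformly Hölder, so replacing $\tau_j(s)$ by $s$ costs $o(1)$. By (18) and Borel–Cantelli, $\operatorname{dist}_\infty(\Gamma_n,\sqrt{1+\eta}\,\mathbb K)\to0$ almost surely. Let $\eta\downarrow0$. Compactness of $\mathbb K$ gives relative compactness and the inclusion.

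**Every point of $\mathbb K$ is a limit point.** Fix $y\in\mathbb K$ with $\int\|y'\|^2<4\kappa$, extended as a constant beyond $w$. Take a large integer $A$, restrict $j$ to multiples of $A$, and put $n_j=\lceil e^j\rceil$. Split each $W_k(n_j)$ at time $n_{j-A}$. This writes $\Gamma_{n_j}=\Gamma'_j+\Gamma''_j$, where $\Gamma'_j$ uses the increments after that time.

The $\Gamma'_j$ are independent. Each has the law of $\epsilon_jB\circ\tau_j$, with $\epsilon_j^2=2\kappa(1-e^{-A}+o(1))/\log j$. The Cameron–Martin formula and symmetry give, for $\eta>0$,
$$\Pr(\|\epsilon_jB-y\|_\infty\le\eta)\ge\Pr(\|\epsilon_jB\|_\infty\le\eta)\exp\Big(-\frac{\int\|y'\|^2}{2\epsilon_j^2}\Big).$$
If $A$ is large enough, the right side eventually exceeds $1/j$. The second Borel–Cantelli lemma yields $\liminf_j\|\Gamma'_j-y\|_\infty\le\eta$.

The Brownian maximal inequality and the first Borel–Cantelli lemma give $\limsup_j\|\Gamma''_j\|_\infty\le Ce^{-A/2}$. Letting $\eta\downarrow0$ and $A\to\infty$ shows that $y$ is almost surely a limit point. Apply this to a countable dense set of such $y$. The set of limit points is closed, so it equals $\mathbb K$. □

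## E LINEARIZATION OF REGRET

**Lemma 10 (Regret expansion).** *Fix an interior $x_\star$. For almost every $h$, either $h$ has a zero or $f_h$ has a unique minimizer $x_0\ne x_\star$. Moreover, for some $\eta>0$,*
$$R(g)=R(h)+\mathcal L(g-h)+O(\|g-h\|_{C^1}^{1+\eta})\qquad(\|g-h\|_{C^1}\le1),$$
*where*
$$\mathcal Lg=\tfrac2m\{\langle h(x_\star),g(x_\star)\rangle-\langle h(x_0),g(x_0)\rangle\}.$$
*The second term is omitted if $h$ has a zero. The coefficient vectors that appear are nonzero.*

*Proof.* The vectors $h(x_\star)$ and $\partial_1h(x_\star)$ are independent nondegenerate Gaussians. Almost surely, then, $h(x_\star)\ne0$ and $x_\star$ is not a critical point of $f_h$. If $h$ has a zero, then $0\le\min f_g\le\|g-h\|_\infty^2/m$, which proves the expansion.

Suppose $h$ has no zero. For uniqueness we use a Gaussian shift argument in the spirit of Kim & Pollard (1990). Let $\mathcal G$ consist of $G_{\ell_*}$ times vector polynomials with rational coefficients. This countable set lies in the Cameron–Martin space and is uniformly dense in the continuous functions.

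For $g\in\mathcal G$, the map $r\mapsto\min f_{h+rg}$ is locally Lipschitz, and hence differentiable almost everywhere. Fubini's theorem and Cameron–Martin equivalence make it differentiable at zero for almost every $h$. For any minimizer $x$ of $f_h$, the nonnegative function $f_{h+rg}(x)-\min f_{h+rg}$ vanishes at $r=0$, so its derivative there is zero. Thus $\langle h(x),g(x)\rangle$ has the same value at all minimizers, for every $g\in\mathcal G$. Since $h(x)\ne0$, density forces uniqueness.

Łojasiewicz's (1959) inequality states that, on a compact set, the absolute value of a real-analytic function dominates a positive constant times a power of the distance to its zero set. Apply it to $f_h-f_h(x_0)$ after substituting a cosine for each coordinate. This gives
$$\|x-x_0\|^A\le C\{f_h(x)-f_h(x_0)\}\qquad(x\in\mathcal X)$$
for some $A\ge1$.

Put $\delta=\|g-h\|_{C^1}$, so that $\|f_g-f_h\|_{C^1}=O(\delta)$. Any minimizer $x_g$ of $f_g$ then satisfies $\|x_g-x_0\|=O(\delta^{1/A})$, and
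$$0\le f_g(x_0)-f_g(x_g)\le(f_g-f_h)(x_0)-(f_g-f_h)(x_g)=O(\delta^{1+1/A}).$$
Expanding the squared norms at $x_\star$ and $x_0$ completes the proof. □

## F PROOF OF PROPOSITION 4

Let $\mathsf K_\ell$ be the Gram matrix of the kernel of $\mathcal H_\ell$ at the first $n$ designs. Put $\Lambda(u,\ell)=\log\det(I+e^u\mathsf K_\ell/n)$, and let $e^u=na^2\ell^d/\sigma^2$ as before. Up to a term independent of $\theta$, each channel contributes
$$\Lambda(u,\ell)+\frac n{\sigma^2}\min_f\Big\{\frac1n\sum_i(Y_i-f(x_i))^2+J(f)\Big\}$$
to $-2\log\mathrm{Lik}_\theta$.

**The quadratic term.** By (13), evaluating at $f=h_j$ gives $\sum_i\xi_i^2+O(j^d)$. The minimum is smaller by $n\hat Q(\mu-h_j)/\sigma^2$. Equation (14) and Lemmas 5(b) and 8 bound this gap by
$$C\Big(j^d+\sum_{|k|\le2N}W_k(n)^2/n\Big).$$
Chi-squared tails and Borel–Cantelli show that the sum is almost surely $O(N^d+j)$. The quadratic term therefore varies by $O(j^d)$ over $K$.

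**The determinant.** The derivative $\partial_u\Lambda=\int\hat S_x(x)\,\nu_n(dx)$ is nonincreasing in $\ell$ for every $u$, because $\mathsf K_\ell$ decreases in the positive-semidefinite order. For $j/2\le u\le j+C_0$, apply the estimates of Appendices A–C with $\lfloor u\rfloor$ in place of $j$. By (1) and (8), replacing $\hat S$ and $\nu_n$ by $S$ and $\nu$ has negligible cost. Integrating Lemma 6 and using the unweighted part of Lemma 7 then gives
$$\partial_u\Lambda=|I_{\lfloor u\rfloor}(\ell)|+O(N^{d-1/6}).$$

Fix $\eta>0$ and suppose $s(\theta)\ge s(\theta')+\eta$. Since $\Lambda(-\infty,\ell)=0$, integration in $u$ and Lemma 7 give
$$\Lambda(j,\ell)-\Lambda(j,\ell')\ge\frac{\eta jN^d}{C\log j}=\frac{\eta N^{d+1}}C.$$
Changing the first argument by $O(1)$ costs $O(N^d)$, and $j^d=o(N^{d+1})$. Hence, uniformly over $s(\theta)\ge2\eta$,
$$\frac{\mathrm{Lik}_\theta}{\int\mathrm{Lik}_\vartheta\,\pi(d\vartheta)}\le\frac{e^{-\eta N^{d+1}/C}}{\pi(s\le\eta)}\longrightarrow0$$
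almost surely. This proves $\sup_{\mathcal R_n}s\to0$.

The functions in $\mathbb K$ are equicontinuous and vanish at zero. Theorem 1(iii) therefore gives $\sup_{\mathcal R_n}\|\Delta_n\|\to0$ almost surely. Equations (3) and (4) give the remaining conclusions. □
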